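# A DIRECT PROOF OF GUSFIELD'S METHODS FOR ALL PAIRS MINIMUM CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gusfield showed that a Gomory–Hu cut tree of an undirected $n$ node graph with nonnegative capacities can be built from $n-1$ minimum cut computations on the graph itself, no matter which minimum cuts those computations return. A short, self-contained proof of this theorem is given, for his algorithm unchanged. The proof checks that each labeled edge of the growing tree defines a minimum cut between its own two ends. For a newly labeled edge this takes one count of graph edges, and for an older edge it takes only the triangle inequality for minimum cut values. Neither contraction nor the correctness of the Gomory–Hu method is used. The correctness of Gusfield's equivalent flow tree algorithm, originally proved by a separate case analysis, follows in a few lines.

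**Key words.** network flow, minimum cut, Gomory–Hu tree

**AMS(MOS) subject classifications.** 90B10, 90C35, 05C85

## 1. Introduction.

Let $G$ be an undirected graph on the nodes $V=\{1,\dots,n\}$, with nonnegative edge capacities. Let $f(x,y)$ be the least capacity of a cut separating $x$ and $y$, which is also the maximum flow value between them. A tree on $V$ with labeled edges is an *equivalent flow tree* if, for all $x\ne y$, the least label on the path from $x$ to $y$ is $f(x,y)$. It is a *cut tree* if, in addition, deleting any edge of least label from that path splits $V$ into the two sides of a minimum $(x,y)$ cut. Gomory and Hu [GH] built a cut tree with $n-1$ minimum cut computations, contracting parts of $G$ so that each new cut would fit the earlier ones. Gusfield [G] proved that all $n-1$ computations can be made on $G$ itself and may return arbitrary minimum cuts, even ones that cross. He gave very short programs for both kinds of tree.

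The proofs in [G] are much longer than the programs. The cut tree program is shown to simulate a possible run of the Gomory–Hu method. That argument takes from [GH] the correctness of the method, a lemma for uncrossing two minimum cuts, and a "cut pair" lemma that tracks which pair of nodes each tree edge serves. It then uncrosses a new cut against the earlier cuts one at a time, and follows individual nodes through the resulting sequence of cuts. The equivalent flow tree program has a proof of its own, by a minimal counterexample with several cases.

Other treatments use much of the same machinery. Schrijver [S, §15.4] proves that cut trees exist by induction on a set of terminals, using uncrossing and contraction. Hartmann and Wagner [HW] represent the intermediate trees as trees on $V$ with two kinds of edges, as we will, but rely on the uncrossing and cut pair lemmas. Recently, DeVos, Rogers, and Wesolek [DRW] gave a simple proof for a different procedure that also computes its cuts in $G$. Their procedure explicitly uncrosses each new cut against the earlier ones. They verify this by a double induction, show by an exchange argument that the cuts form a minimum weight basis of the cut space over $\mathbb F_2$, and then recover a tree from the basis.

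Here we prove Gusfield's cut tree algorithm correct by a single induction on the tree it maintains. Two observations make this short. First, all the branches at a tree node can be handled at once, by comparing the graph edges that enter a cut with those that leave it, so no sequence of intermediate cuts arises. Second, the algorithm moves a tree edge only when the new cut separates the ends of that edge. This fact and the triangle inequality replace the cut pair lemma. The result on equivalent flow trees is then a consequence of the same invariant.

The algorithms below are Gusfield's, and so, in substance, is the conclusion of Lemma 1 [G, Thms. 2 and 3]. Our proof of that lemma extends to many cuts the edge counting used for two cuts in [GH]; see also [HW, Thm. 2]. Inequality (1) and Lemma 2 go back to [GH]. Everything we use is proved below.

## 2. Cut trees from arbitrary minimum cuts.

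For disjoint $A,B\subseteq V$, let $c(A,B)$ be the total capacity of the edges between $A$ and $B$, and put $c(A)=c(A,V-A)$. A cut is named by either of its sides; when a set is called an $(x,y)$ cut, it is the side containing $x$.

ALGORITHM CT [G, §3.4]. Let $T$ be the star on $V$ with center 1 and no labels. Call node 1 *settled* and all other nodes *waiting*. Repeat these steps until no node is waiting.

1. Choose any waiting node $s$, and let $t$ be its neighbor in $T$.
2. Obtain any minimum $(s,t)$ cut $X$ in $G$, and label the edge $(s,t)$ with $c(X)$.
3. For each neighbor $y\neq s$ of $t$ that lies in $X$, *move* the edge $(y,t)$ to $(y,s)$, keeping its label if it has one.
4. Declare $s$ settled.

A move only changes one end of an edge from the settled node $t$ to the node $s$ being settled. So, between iterations, $T$ is a tree in which each waiting node is a leaf with a settled neighbor, and the labeled edges are exactly those joining settled nodes. The algorithm consults $G$ only in step 2, where it makes $n-1$ requests in all for a minimum cut and its capacity.

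For example, let $G$ be the cycle $1,3,2,4$ with unit capacities. For $(s,t)=(2,1)$ take $X=\{2,3\}$, so that node 3 is attached to node 2. For $(s,t)=(3,2)$ take $X=\{1,3\}$, which crosses the first cut. Node 1 is now attached to node 3 and brings its leaf 4 along. The tree edge $(3,2)$ therefore defines the cut $\{1,3,4\}$ rather than $X$. The first lemma shows that such a change never increases the capacity.

### 2.1. Two lemmas.

LEMMA 1. *Let $V$ be partitioned into blocks, each containing a node called its root. Suppose that each block is either a single node or a minimum cut between its root and some node outside it. Given $X\subseteq V$, let $Y$ be the union of the blocks whose roots lie in $X$. Then $c(Y)\le c(X)$.*

*Proof.* For a block $B$, let $D_B$ be the set of nodes of $B$ that $X$ separates from the root of $B$. These are the nodes of $B$ that change sides when $X$ is replaced by $Y$. We have $c(B)\le c(B-D_B)$, because either $D_B$ is empty or $B-D_B$ still separates the pair for which $B$ is a minimum cut. Subtracting $c(B-D_B,\,V-B)$ from both sides gives

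$$c(D_B,\,V-B)\;\le\;c(D_B,\,B-D_B).$$

Sum this over all blocks. An edge cut by $Y$ but not by $X$ joins two different blocks and has an end that changed sides, so it is counted on the left. An edge counted on the right lies inside one block, so it is counted only once, and it is cut by $X$ but not by $Y$. Hence the capacity that enters the cut is at most the capacity that leaves it. □

A cut that separates the ends of a sequence of nodes must separate two consecutive nodes. For three distinct nodes this gives the triangle inequality

$$f(x,z)\ge\min\{f(x,y),\,f(y,z)\}.\tag{1}$$

The *cut of* a tree edge $e$ is the cut formed by the two components of $T-e$. A labeled edge is *correct* if its cut is a minimum cut between its two ends and its label is the capacity of that cut.

LEMMA 2. *Suppose that $x\ne y$ and that every edge on the path from $x$ to $y$ in $T$ is correct. If $e$ has the least label on the path, then the cut of $e$ is a minimum $(x,y)$ cut.*

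*Proof.* The cut of $e$ separates $x$ and $y$. Any cut that does so separates the ends of some edge of the path. Its capacity is then at least the label of that edge, and so at least the label of $e$. □

### 2.2. Correctness of Algorithm CT.

THEOREM 1. *Let $G$ be an undirected graph with nonnegative capacities. For all choices of the nodes $s$ and the minimum cuts $X$, every labeled edge is correct after each iteration of Algorithm* CT. *In particular, the final tree is a cut tree of $G$.*

*Proof.* Initially no edge is labeled. Consider an iteration that starts with all labeled edges correct. For each neighbor $y$ of $t$ at that time, let $B_y$ be the node set of the component of $T-t$ containing $y$, and take $y$ as its root. If $y$ is waiting, then $B_y=\{y\}$. If $y$ is settled, then $B_y$ is a minimum $(y,t)$ cut. So these sets, together with $\{t\}$, are blocks as in Lemma 1.

Step 3 transfers from $t$ to $s$ the whole of each branch $B_y$ with $y\in X-\{s\}$. Afterwards, the $s$ side of the edge $(s,t)$ is exactly the set $Y$ of Lemma 1. Thus

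$$f(s,t)\le c(Y)\le c(X)=f(s,t),$$

and the edge $(s,t)$ is correct.

Since branches move whole, every older labeled edge keeps its cut as well as its label. It remains to check such an edge when its ends change from $(y,t)$ to $(y,s)$. In that case $X$ separates $y$ from $t$, so $f(y,t)\le f(s,t)$. By (1),

$$f(y,s)\ge\min\{f(y,t),\,f(t,s)\}=f(y,t)=c(B_y).$$

The cut $B_y$ of the edge separates $y$ from $s$, so it is a minimum $(y,s)$ cut, and the edge is still correct.

At the end every edge is labeled, and Lemma 2 shows that $T$ is a cut tree. □

### 2.3. The program.

Up to notation, Program MGH of [G] is the following. The tree has the edges $(i,p[i])$ for $i\ge2$, with labels $w[i]$.

```
set p[i] := 1 for all i
for s = 2, ..., n:
    t := p[s];  X := any minimum (s,t) cut;  w[s] := c(X)
    for each i in X - {s} with p[i] = t:  p[i] := s
    if p[t] is in X:  p[s] := p[t];  p[t] := s;  swap w[s] and w[t]
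```

This is Algorithm CT with the nodes taken in numerical order. The edges at $t$ are the edges $(i,t)$ with $i\ge 2$ and $p[i]=t$, together with $(t,p[t])$ when $t\ne1$. The inner loop performs step 3 on edges of the first kind. The last line performs it on $(t,p[t])$, storing the moved edge at $s$ and the edge $(s,t)$ at $t$. The dummy entry $p[1]=1$ triggers neither update, since $t\notin X$. Theorem 1 therefore applies to the program.

## 3. Equivalent flow trees and all pairs flow values.

ALGORITHM EQ [G, §2]. Proceed as in Algorithm CT, but in step 3 move the edge $(y,t)$ only if $y$ is waiting.

The two algorithms update the neighbor of a waiting node by the same rule. So every run of EQ is matched by a run of CT that uses the same $s$, $t$, and $X$ in each iteration. Gusfield notes this correspondence, and remarks that the recurrence (2) below can also be justified within the Gomory–Hu method. He also mentions an indirect proof for EQ, by comparison with that method, in an earlier technical report that we have not seen. With Theorem 1 the argument is brief.

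THEOREM 2. *Let $G$ be an undirected graph with nonnegative capacities. Whenever either algorithm chooses a pair $(s,t)$, every previously settled node $i\ne t$ satisfies*

$$f(s,i)=\min\{f(s,t),\,f(t,i)\}.\tag{2}$$

*Consequently, every run of Algorithm* EQ *produces an equivalent flow tree of $G$.*

*Proof.* Consider the tree of Algorithm CT when $s$ is chosen. The path from $t$ to $i$ contains only settled nodes, so by Theorem 1 and Lemma 2 the cut of one of its edges is a minimum $(t,i)$ cut. The leaf $s$ is on the same side of this cut as $t$, so $f(s,i)\le f(t,i)$. Then (1) gives $f(s,t)\ge\min\{f(s,i),f(i,t)\}=f(s,i)$. Thus $f(s,i)$ is at most the right side of (2), and the reverse inequality is (1).

Algorithm EQ never moves a labeled edge. Its tree on the settled nodes therefore grows by attaching $s$ to $t$ as a leaf, with label $f(s,t)$. By (2) and induction, the least label on the path between any two settled nodes is their flow value. □

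Equation (2) also justifies the lines added to both programs in [G] to tabulate all $n(n-1)/2$ flow values.

## 4. Additional comments and extensions.

Nothing in this section is needed for Theorems 1 and 2.

(1) Gusfield also describes his method in terms of supernodes, each with a representative, that may be split in any order [G, §3.3.2]. This is Algorithm CT: a representative is a settled node, and its supernode consists of that node and its waiting neighbors. Theorem 1 covers every order of splitting.

(2) Lemma 1 also gives [G, Thm. 2], which concerns the original Gomory–Hu method. Let $S$ be a supernode of an intermediate tree of that method. Let $N_1,\dots,N_k$ be the sets of nodes of $G$ in the branches at $S$, and let $G(S)$ be $G$ with each $N_j$ contracted. The assertion is that for $u,v\in S$ and any minimum $(u,v)$ cut $X$ in $G$, some minimum $(u,v)$ cut in $G(S)$ has the same capacity as $X$ and divides $S$ in the same way.

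Assume inductively that the cut of each tree edge is a minimum cut in $G$ for the pair for which it was computed. Root each $N_j$ at the member of its pair that it contains, and make each node of $S$ a block. The set $Y$ of Lemma 1 splits no $N_j$, agrees with $X$ on $S$, and satisfies $c(Y)\le c(X)$. Every cut in $G(S)$ corresponds to a cut of equal capacity in $G$, so $Y$ is a minimum $(u,v)$ cut in both graphs, as asserted. It follows that the next cut computed by the method is also minimum in $G$. Splitting a supernode preserves the cuts of the older edges, so the induction continues.

(3) Only the proof of Lemma 1 refers to the edges of $G$. The lemma also holds for any symmetric submodular function $c$ on the subsets of $V$, by the classical uncrossing step. If $Z$ is the side of the current cut containing the root of a block $B$, then

$$c(Z\cup B)\le c(Z)+c(B)-c(Z\cap B)\le c(Z),$$

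and applying this to each block in turn changes $X$ into $Y$. Hence Theorems 1 and 2 hold for such functions as well. The existence of cut trees in that setting was noted by Goemans and Ramakrishnan [GR].

## 5. Conclusion.

Gusfield's cut tree algorithm can be verified directly on the tree it stores, by showing that each labeled edge defines a minimum cut between its ends. Crossing cuts matter only when an edge is first labeled, and one count of graph edges deals with all of them. The same induction proves that cut trees exist, that $n-1$ arbitrary answers from a minimum cut oracle suffice to build one, and, through (2), that the equivalent flow tree algorithm is correct.
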